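\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hC}{\widehat{C}}

\title{A Short Proof of Coverage for Conformal Off-Policy Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal off-policy prediction uses logged data to build a prediction interval
for the outcome of a policy that has not been deployed. Zhang, Shi and Luo
showed that its coverage is asymptotically at least the nominal level when the
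behavior policy is estimated consistently. We give a short, self-contained proof
of this theorem. The idea is to keep the observations that the algorithm
discards, with weight zero, and to treat the test unit as one more logged
observation. The sample is then i.i.d., and the theorem follows from the
definition of a quantile and one conditional expectation. The proof needs
neither weighted exchangeability nor the distribution of the subsample. It gives
a bound at every sample size and also covers the importance-sampling version of
the method.
\end{abstract}

\section{Introduction}

A hospital or an online platform often has to judge a new decision rule from
records collected under an old one. The mean outcome under the new rule says
little about what will happen to a particular patient or user, so one would also
like an interval that contains the individual outcome with a prescribed
probability.

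The COPP algorithm of \citet{zhang} produces such an interval. It draws an
artificial action for each record, keeps the records on which the artificial and
logged actions agree, and runs weighted conformal prediction on them. The main
result of that paper, its Theorem~1, states that the interval is asymptotically
valid if the behavior policy is estimated consistently, however poor the outcome
model may be. Our purpose is to prove this theorem more simply.

\subsection{Related Work}\label{sec:related}

\textbf{Off-policy prediction}. Inverse probability weighting goes back to
\citet{ht} and is a basic tool of off-policy evaluation \citep{precup}. Besides
COPP, prediction intervals for contextual bandits were proposed by
\citet{taufiq}, who estimate a ratio of outcome densities, and by \citet{wan},
who use rejection sampling.

\textbf{Weighted conformal prediction}. The only proof of the COPP theorem that
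we know is the original one, which adapts \citet{tibshirani} and \citet{lei}. It
has five steps:
\begin{enumerate}\itemsep0pt
\item[(i)] condition on the selection and compute the law of a selected record
by Bayes' rule;
\item[(ii)] tilt this law by the estimated weight and normalize it, to obtain a
surrogate test law;
\item[(iii)] prove coverage under the surrogate, by finding the conditional law
of the test point given the unordered sample;
\item[(iv)] pass from the surrogate to the target through their total variation
distance;
\item[(v)] bound that distance, including the error in the normalizing constant.
\end{enumerate}
\citet[Theorem~4]{barber} give a streamlined general treatment of (ii)--(iv),
which leaves (i) and (v) to be done for COPP. Recent analyses of related methods
still condition on the selection \citep{zheng} or pass through a surrogate law
\citep{pournaderi}.

\textbf{Symmetrization}. The closest argument to ours is that of
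\citet{harrison}. He proves that importance-sampling $p$-values with exact
weights are valid, by changing measure to an i.i.d.\ sample, symmetrizing, and
applying a deterministic inequality for weighted ranks. After a translation from
$p$-values to quantiles, this is an alternative to step (iii). We borrow his
symmetrization. We also borrow the comparison with a quantile computed from all
points, the test point included, which is standard in conformal prediction
\citep[see e.g.,][proof of Theorem~1]{crc}. Writing coverage as a weighted
moment of the centered coverage indicator follows \citet{gibbs}.

\subsection{Contribution}

On the side of method, we apply these devices to the whole calibration log, with
the selection indicator placed inside the estimated weight. Steps (i), (ii) and
(v) then disappear, since we never condition on the selection and never
normalize the weights. Step (iii) is replaced by taking the expectation of the
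inequality that defines a quantile, with no rank lemma and no conditioning on
the unordered sample. Step (iv) is replaced by the fact that a centered
indicator is at most one in absolute value. The complete proof is the first one
in Appendix~\ref{app:main}. It uses no lemma and quotes no result on conformal
prediction.

On the side of results, this one argument gives Theorems 1, 2 and 4 of
\citet{zhang}, without their separate moment conditions and for a calibration
set of any size. We also examine the multi-stage analogue stated without proof
in their appendix. It is false as stated, and our argument proves a version with
different weights.

\section{Preliminaries: Conformal Prediction}

We need only the definition of a weighted split conformal set
\citep{vovk,tibshirani}. Fix $\alpha\in(0,1)$ and a real-valued score function
$\mathcal{S}(x,y)$. We are given calibration scores $S_i=\mathcal{S}(X_i,Y_i)$
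with weights $W_i\in[0,\infty)$ for $1\le i\le n_2$, and a test weight
$\hw(x)\in(0,\infty)$. The $(1-\alpha)$th quantile of the distribution
proportional to $\sum_iW_i\delta_{S_i}+\hw(x)\delta_\infty$ is
\begin{equation}\label{eq:Q}
Q(x)=\inf\Big\{s\in\mathbb{R}:\ \sum_{i=1}^{n_2}W_i\,\I(S_i\le s)\ \ge\
(1-\alpha)\Big(\hw(x)+\sum_{i=1}^{n_2}W_i\Big)\Big\},
\end{equation}
with $\inf\emptyset=\infty$. The prediction set is
\begin{equation}\label{eq:C}
\hC(x)=\{y:\mathcal{S}(x,y)\le Q(x)\}.
\end{equation}
For the score
$\mathcal{S}(x,y)=\max\{\widehat q_{\alpha_L}(x)-y,\ y-\widehat q_{\alpha_U}(x)\}$
of \citet{romano}, built from two fitted conditional quantiles, this is the
interval $[\widehat q_{\alpha_L}(x)-Q(x),\ \widehat q_{\alpha_U}(x)+Q(x)]$.
Note that deleting an observation has the same effect on \eqref{eq:Q} as giving
it weight zero.

\section{Coverage in Contextual Bandits}

\subsection{Problem Formulation}

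Each unit has a context $X$, an action $T\in\{0,\dots,m-1\}$ and potential
outcomes $Y^0,\dots,Y^{m-1}$. Units are i.i.d., and the log records $(X,T,Y)$.
We assume consistency, $Y=Y^T$, and no unmeasured confounding, meaning that $T$
is independent of $(Y^0,\dots,Y^{m-1})$ given $X$. The behavior policy
$\pi_b(t|x)=\Prob(T=t|X=x)$ is positive.

The test unit carries the index $0$. Its context and potential outcomes have the
same law as those of a logged unit and are independent of the data. Its action
is drawn from a known target policy $\pi_e(\cdot|X_0)$, independently of
everything else given $X_0$, and $Y_0^{\pi_e}$ is the potential outcome of that
action. The aim is to cover $Y_0^{\pi_e}$.

\subsection{The Algorithm and Its Coverage}

\textbf{COPP}. Algorithm~1 of \citet{zhang} splits the log into $n_1$ training
records and $n_2$ calibration records; we index the latter by $1,\dots,n_2$. The
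training stage produces a positive estimate $\hpi_b$ of $\pi_b$ and a score
$\mathcal{S}$. The algorithm uses the quantile score above, but any score will
do. Let $\F$ be the $\sigma$-field generated by this stage, including its
randomization. Define the weight function and the pseudo policy by
\begin{equation}\label{eq:pseudo}
\hw(x)=\sum_{t=0}^{m-1}\frac{\pi_e(t|x)}{\hpi_b(t|x)},\qquad
\hpi_a(t|x)=\frac{\pi_e(t|x)}{\hpi_b(t|x)\,\hw(x)}.
\end{equation}
For each calibration record the algorithm independently draws
$A_i\sim\hpi_a(\cdot|X_i)$. It gives the record weight $\hw(X_i)$ if $A_i=T_i$
and deletes it otherwise. Its output is therefore exactly
\eqref{eq:Q}--\eqref{eq:C} with
\begin{equation}\label{eq:W}
W_i=\hw(X_i)\,\I(A_i=T_i).
\end{equation}

\textbf{Statistical properties}. The only condition on the estimates is the
following.

\begin{assumption}\label{ass:cons}
For each $t$,
$\E\big[\,|1/\hpi_b(t|X_0)-1/\pi_b(t|X_0)|\ \big|\ \F\big]\to0$ in probability
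as $n_1\to\infty$.
\end{assumption}

It is implied by Assumption~1 of \citet{zhang}, whether or not the expectation
there is read as conditional on the training data. We measure the error of
$\hpi_b$ by
\[
\Delta=\sum_{t=0}^{m-1}\E\bigg[\pi_e(t|X_0)\,
\Big|\frac{\pi_b(t|X_0)}{\hpi_b(t|X_0)}-1\Big|\ \bigg|\ \F\bigg].
\]

\begin{theorem}[Asymptotic coverage]\label{thm:main}
For all $n_1$ and $n_2$, the output of COPP satisfies
\begin{equation}\label{eq:bound}
\Prob\big(Y_0^{\pi_e}\in\hC(X_0)\,\big|\,\F\big)\ge1-\alpha-\Delta
\quad\text{almost surely}.
\end{equation}
Under Assumption~\ref{ass:cons}, however $n_2$ varies with $n_1$,
\[
\liminf_{n_1\to\infty}\Prob\big(Y_0^{\pi_e}\in\hC(X_0)\big)\ge1-\alpha.
\]
\end{theorem}

The second statement is Theorem~1 of \citet{zhang}; we write $\liminf$ because
the limit need not exist. Ties among the scores and an empty subsample are
allowed. Their Theorem~2 is the case $\Delta=0$ of \eqref{eq:bound}.

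\begin{theorem}[Exact coverage]\label{thm:exact}
If $\hpi_b=\pi_b$, then $\Prob(Y_0^{\pi_e}\in\hC(X_0))\ge1-\alpha$ for all $n_1$
and $n_2$.
\end{theorem}

\subsection{Extensions}

\textbf{Importance sampling}. The variant COPP-IS deletes no calibration record.
It keeps the test weight $\hw(x)$ and replaces \eqref{eq:W} by
\begin{equation}\label{eq:WIS}
W_i=\hw(X_i)\,\hpi_a(T_i|X_i).
\end{equation}
\citet[Theorem~4]{zhang} compare it with COPP through a law of large numbers as
$n_2\to\infty$. Our proof applies to it directly.

\begin{theorem}[COPP-IS]\label{thm:is}
Theorems \ref{thm:main} and \ref{thm:exact} hold with the weights
\eqref{eq:WIS}.
\end{theorem}

\textbf{Multi-sampling}. Theorem~5 of \citet{zhang} concerns the aggregation of
several runs. They deduce it from the coverage of a single run by Markov's
inequality, and that deduction needs no change.

\section{Coverage in Sequential Decision Making}

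This section is not needed for the results above.

\textbf{Problem formulation}. A record is now a trajectory
$(X_1,T_1,\dots,X_K,T_K,Y)$ with histories $H_k=(X_1,T_1,\dots,X_k)$; a second
subscript indicates the unit. The behavior and target policies have stagewise
rules $\pi_{b,k}(t|h_k)$ and $\pi_{e,k}(t|h_k)$. We assume consistency of the
states and the outcome, sequential ignorability, and
$\pi_{b,k}\ge\varepsilon$ for a constant $\varepsilon>0$.

\textbf{Stagewise subsampling}. Algorithm~2 of \citet{zhang} draws a pseudo
action at each stage, with probabilities proportional to
$\pi_{e,k}/\hpi_{b,k}$. It keeps the trajectories that match at every stage and
weights them by the inverse of the estimated matching probability given $X_1$.
Their Theorem~6 asserts asymptotic coverage. However, the chance of a match also
depends on the later states, and a weight that depends on $X_1$ alone cannot
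correct for this.

\begin{proposition}\label{prop:counter}
There is a two-stage problem satisfying the assumptions above, with known
behavior policy and known matching probability, in which the coverage of this
algorithm at nominal level $0.9$ tends to $1/2$ as $n_1,n_2\to\infty$.
\end{proposition}

\textbf{Trajectory weights}. Coverage is restored by weighting whole
trajectories. The weight of the test trajectory is unobserved, so we replace it
by an upper bound, as in \citet{jin}, \citet[Section~4.1]{crc} and
\citet{kuipers}. Suppose that $\hpi_{b,k}\ge\varepsilon$, and use
\eqref{eq:Q}--\eqref{eq:C} with
\begin{equation}\label{eq:Wseq}
S_i=\mathcal{S}(X_{1i},Y_i),\qquad
W_i=\prod_{k=1}^K\frac{\pi_{e,k}(T_{ki}|H_{ki})}{\hpi_{b,k}(T_{ki}|H_{ki})}.
\end{equation}
Here $\hw$ is any test weight fixed at the training stage such that
$W_i\le\hw(X_{1i})$ almost surely, for instance $\hw\equiv\varepsilon^{-K}$.

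\begin{theorem}[Sequential coverage]\label{thm:seq}
For all $n_1$ and $n_2$, this set covers the outcome of a new trajectory under
$\pi_e$ with probability at least
\[
1-\alpha-\varepsilon^{-K-1}\sum_{k=1}^K
\E\big|\hpi_{b,k}(T_k|H_k)-\pi_{b,k}(T_k|H_k)\big|,
\]
where the expectation is over the training stage and an independent logged
trajectory.
\end{theorem}

\section{Conclusion and Discussion}

Subsampling is a useful way to design COPP, but the analysis is easier when
selection is regarded as part of a random weight. When there is only one action,
Theorem~\ref{thm:main} is the usual guarantee for split conformal prediction,
and Step~1 of our proof is its usual proof. The change of policy, the
subsampling and the estimation of $\pi_b$ together add only the conditional
expectation in Step~2. We have considered coverage only. The result of
\citet{zhang} on interval length is a separate statement and is not treated
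here.

\appendix

\section{PROOF OF MAIN RESULT}\label{app:main}

\begin{proof}[\textbf{Proof of Theorems \ref{thm:main} and \ref{thm:exact}}]
In Steps 1 and 2 we work conditionally on $\F$. We may assume $\Delta<\infty$,
since otherwise \eqref{eq:bound} is trivial.

\emph{Step 1: add the test unit to the log.} Given $X_0$, draw
$T_0\sim\pi_b(\cdot|X_0)$ and $A_0\sim\hpi_a(\cdot|X_0)$, independently of each
other and of everything else. Put $S_0=\mathcal{S}(X_0,Y_0^{T_0})$ and define
$W_0$ by \eqref{eq:W}. By consistency and no unmeasured confounding, the pairs
$(S_i,W_i)$, $0\le i\le n_2$, are i.i.d. Let $q\in[-\infty,\infty)$ be the
smallest value such that
\begin{equation}\label{eq:pooled}
\sum_{i=0}^{n_2}W_i\,\I(S_i\le q)\ \ge\ (1-\alpha)\sum_{i=0}^{n_2}W_i .
\end{equation}
(It is one of the scores, or $-\infty$ if all weights vanish.) Since
$0\le W_0\le\hw(X_0)$, every $s$ in the set \eqref{eq:Q} defining $Q(X_0)$ also
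satisfies \eqref{eq:pooled}. Hence $q\le Q(X_0)$. Since $q$ is a symmetric
function of the pairs, all terms on the left of \eqref{eq:pooled} have the same
mean. Taking expectations and dividing by $n_2+1$ gives
\begin{equation}\label{eq:key}
\E\big[W_0\,\I(S_0\le Q(X_0))\big]\ \ge\ \E\big[W_0\,\I(S_0\le q)\big]\ \ge\
(1-\alpha)\,\E W_0 .
\end{equation}

\emph{Step 2: average over the test unit's actions.} Let $\G$ be generated by
the calibration records, their pseudo actions, and
$(X_0,Y_0^0,\dots,Y_0^{m-1})$. The variables
\[
D_t=\I\big(Y_0^t\in\hC(X_0)\big)-(1-\alpha)
\]
are $\G$-measurable and satisfy $|D_t|\le1$. By \eqref{eq:pseudo},
\begin{equation}\label{eq:R}
R_t:=\E\big[W_0\,\I(T_0=t)\,\big|\,\G\big]
=\hw(X_0)\,\hpi_a(t|X_0)\,\pi_b(t|X_0)
=\pi_e(t|X_0)\,\frac{\pi_b(t|X_0)}{\hpi_b(t|X_0)} .
\end{equation}
Thus $\E W_0=\sum_t\E R_t\le1+\Delta<\infty$, and \eqref{eq:key} says that
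$\sum_t\E[R_tD_t]=\E[W_0D_{T_0}]\ge0$. Given $\G$, the target policy chooses
action $t$ with probability $\pi_e(t|X_0)$. Therefore
\[
\Prob\big(Y_0^{\pi_e}\in\hC(X_0)\big)-(1-\alpha)
=\sum_t\E\big[\pi_e(t|X_0)D_t\big]
\ge\sum_t\E\big[(\pi_e(t|X_0)-R_t)D_t\big]\ge-\Delta,
\]
which is \eqref{eq:bound}.

Averaging over $\F$, the unconditional coverage is at least
$1-\alpha-\E\min(\Delta,1)$. If $\hpi_b=\pi_b$, then $\Delta=0$. In general,
since $\pi_e\pi_b\le1$, $\Delta$ is at most the sum over $t$ of the quantities
in Assumption~\ref{ass:cons}. Under that assumption $\E\min(\Delta,1)\to0$ by
bounded convergence.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:is} (COPP-IS)}]
The proof above used three facts about the weights: the pairs $(S_i,W_i)$ are
i.i.d., $0\le W_0\le\hw(X_0)$, and \eqref{eq:R} holds. All three remain true
when $W_0,\dots,W_{n_2}$ are defined by \eqref{eq:WIS}.
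\end{proof}

\section{SEQUENTIAL DECISION MAKING}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:counter}}]
Let the actions be binary and $X_1$ constant, and let both policies toss a fair
coin at the first stage. Let $X_2$ be Bernoulli$(1/2)$, independent of $T_1$,
and let $Y=X_2$ whatever the actions. At the second stage the target policy
always plays $1$. The behavior policy plays $1$ with probability $0.99$ if
$X_2=0$, and with probability $0.01$ if $X_2=1$.

The first pseudo action is then a fair coin and the second is always $1$. A
trajectory is kept with probability $1/4$, so the algorithm's weight function is
the constant $4$. A kept trajectory has $Y=0$ with probability $0.99$. Take
$\widehat q_{0.05}$ and $\widehat q_{0.95}$ to be the empirical quantiles of the
kept training outcomes. By the law of large numbers, with probability tending to
one, both are $0$, the scores equal the outcomes, and the score $0$ carries more
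than $0.9$ of the total weight in \eqref{eq:Q}. On this event $Q=0$ and
$\hC=\{0\}$. The outcome under the target policy is Bernoulli$(1/2)$, so the
coverage tends to $1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:seq} (Sequential coverage)}]
Add an independent logged trajectory with index $0$, define $S_0$ and $W_0$ by
\eqref{eq:Wseq}, and put $D=\I(Y_0\in\hC(X_{1,0}))-(1-\alpha)$. Given $\F$, the
pairs $(S_i,W_i)$ are i.i.d.\ and $0\le W_0\le\hw(X_{1,0})$. Step~1 of
Appendix~\ref{app:main} therefore gives $\E[W_0D]\ge0$.

Let $W_0^*$ be the product in \eqref{eq:Wseq} with $\pi_{b,k}$ in place of
$\hpi_{b,k}$. We use the standard importance-sampling identity
\citep{precup,murphy}: under consistency, sequential ignorability and
positivity, $\E[W_0^*f(X_{1,0},Y_0)]=\E f(X_1,Y^{\pi_e})$ for every bounded
measurable $f$. Applied conditionally on $\F$ and the calibration data, it shows
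that the coverage minus $1-\alpha$ equals
\[
\E[W_0^*D]\ \ge\ \E[(W_0^*-W_0)D]\ \ge\ -\E|W_0^*-W_0|.
\]
Each factor of $W_0$ and of $W_0^*$ is at most $1/\varepsilon$, and their $k$th
factors differ by at most
$\varepsilon^{-2}|\hpi_{b,k}(T_{k,0}|H_{k,0})-\pi_{b,k}(T_{k,0}|H_{k,0})|$.
Changing one factor at a time gives the stated bound.
\end{proof}

\end{document}
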